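\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\At}{\mathit{At}}
\newcommand{\SSM}{\mathit{SSM}}
\newcommand{\LSM}{\mathit{LSM}}
\newcommand{\LM}{\mathit{LM}}
\newcommand{\WS}{\mathit{WS}}
\newcommand{\horn}{\mathit{horn}}
\newcommand{\n}{\mathbf{not}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof that the small stable models problem\\ is W[2]-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem $\SSM$ asks whether a finite propositional normal logic program
has a stable model with at most $k$ atoms, $k$ being the parameter.
Truszczy\'nski proved that $\SSM$ is W[2]-hard and lies in W[3]. Lonc and
Truszczy\'nski later lowered the upper bound to W[2]. We give a short proof of
W[2]-completeness. The upper bound comes from a direct translation into
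clauses, which doubles the parameter and is verified by one induction. The
lower bound comes from a translation of positive clauses into rules, which
changes neither the atoms nor the parameter. We also give short proofs of the
two algorithmic theorems in Truszczy\'nski's paper, with better dependence on
$k$.
\end{abstract}

\section{Introduction}

Under the semantics of Gelfond and Lifschitz \cite{gl88}, a logic program
describes a family of sets of atoms, its stable models. Testing whether this
family is nonempty is NP-complete \cite{mt91}. Truszczy\'nski \cite{tru02}
asked what happens when only very small or very large stable models are of
interest. The purpose of this paper is to obtain his answers by simpler
arguments.

We begin with the terminology. All programs here are finite, propositional and
normal. Thus, a \emph{program} $P$ is a finite set of \emph{rules}
\[
r=\quad a\leftarrow b_1,\ldots,b_s,\n(c_1),\ldots,\n(c_t),
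\]
with no literal repeated in a body. We write $h(r)=a$,
$b^+(r)=\{b_1,\ldots,b_s\}$ and $b^-(r)=\{c_1,\ldots,c_t\}$, and we let
$\horn(r)$ be the rule $a\leftarrow b_1,\ldots,b_s$. The operators $h$ and
$\horn$ apply to programs rule by rule. The set of atoms of $P$ is $\At(P)$,
its cardinality is $n$, and the number of occurrences of atoms in $P$ is $m$.
Running times refer to a random access machine, with atoms numbered
$1,\ldots,n$ and $n\geq 1$.

We identify a set of atoms with the valuation making exactly these atoms true.
A set $M\subseteq\At(P)$ \emph{satisfies} $r$ if it satisfies the clause
\[
cl(r)=\quad a\vee\neg b_1\vee\ldots\vee\neg b_s\vee c_1\vee\ldots\vee c_t,
\]
and it is a \emph{model} of $P$ if it satisfies all rules of $P$. A program
$Q$ without negation has a least model $\LM(Q)$. It is obtained from the empty
set by adding, as long as possible, the head of a violated rule, and it can be
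found in linear time \cite{dg84}. A set $M$ \emph{blocks} $r$ if
$b^-(r)\cap M\neq\emptyset$. The \emph{reduct} $P^M$ consists of the rules
$\horn(r)$ for all $r\in P$ not blocked by $M$. Finally, $M$ is a \emph{stable
model} of $P$ if $M=\LM(P^M)$.

Let us call a listing $a_1,\ldots,a_\ell$ of $M$, without repetitions, a
\emph{derivation} of $M$ if there are rules $r_1,\ldots,r_\ell\in P$ such
that, for every $i$,
\begin{equation}\label{der}
h(r_i)=a_i,\qquad b^+(r_i)\subseteq\{a_1,\ldots,a_{i-1}\},\qquad
b^-(r_i)\cap M=\emptyset.
\end{equation}
The only property of stable models we need is the following well-known
restatement of the definition (compare \cite{fag94,bed94}).

\begin{lemma}\label{basic}
Every stable model of $P$ is a model of $P$. For a model $M$ of $P$, the
following are equivalent: {\rm(a)} $M$ is stable; {\rm(b)} $M$ has a
derivation; {\rm(c)} $M\subseteq\LM(P^M)$.
\end{lemma}
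\begin{proof}
A set $M$ is a model of $P$ exactly when it is a model of $P^M$. Hence stable
models are models, and every model $M$ contains $\LM(P^M)$, so (c) implies
(a). If (a) holds, building $\LM(P^M)$ one atom at a time gives (b). If (b)
holds, then $a_i\in\LM(P^M)$ by induction on $i$, which is (c).
\end{proof}

We consider two problems. In both, the input is a program $P$ and an integer
$k\geq0$, the parameter.
\begin{description}
\item[$\LSM$] Is there a stable model $M$ of $P$ with $|M|\geq|P|-k$, where
$|P|$ is the number of rules of $P$?
\item[$\SSM$] Is there a stable model $M$ of $P$ with $|M|\leq k$?
\end{description}

The two main results of \cite{tru02} state that $\SSM$ is W[2]-hard and that
it belongs to W[3]. Most of the work goes into the second one. Its proof
describes the stages of the least model computation by equivalences. It uses
four families of new atoms, four lemmas and a padding argument, and it leads
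to the parameter $(k+1)(k^2+2k)$. The closest later work is that of Lonc and
Truszczy\'nski \cite{lt03}, who proved that $\SSM$ is W[2]-complete, also for
programs with empty positive bodies.\footnote{As we recall it, their upper
bound also passes through a system of equivalences, and then removes the inner
conjunctions by means of atoms that name sets of body atoms, at an exponential
cost in the parameter. We have not rechecked these details, and nothing below
depends on them.} Fichte, Kronegger and Woltran \cite{fkw17} studied the size
of a stable model in combination with other parameters.

Our main contribution is a short proof of W[2]-completeness. Since
$\mathrm{W[2]}\subseteq\mathrm{W[3]}$, it gives both main results of
\cite{tru02}. The idea behind the upper bound is that the least model
computation need not be described at all. The clauses $cl(r)$ already ensure
that nothing outside $M$ can be derived. It remains to select one rule for
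each atom of $M$, and the conditions (\ref{der}) on a selected rule are
clauses as they stand. For the lower bound we turn each positive clause
directly into rules, with no copies of atoms and no constraints.

The paper \cite{tru02} also solves $\LSM$ in time $O(2^{k+k^2}m)$ and, for
$k\geq1$, solves $\SSM$ in time $O(F(k)mn^{k-1})$ for some function $F$. From
Lemma \ref{basic} we obtain the bounds $O(2^km)$ and $O(mn^{k-1})$.

The ingredients we use are known. Expressing stability through an order of
derivation goes back at least to Fages \cite{fag94} and to Ben-Eliyahu and
Dechter \cite{bed94}, and it underlies later translations such as
\cite{jan04,ggmm}. Atoms saying that an action is taken at a given step are
familiar from planning as satisfiability \cite{ks92}. Our passage from clauses
to rules is the usual \emph{shift} of a disjunction. Its correctness is a
special case of a theorem of \cite{bed94} on head-cycle-free programs, though
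we prove what we need directly. The algorithm for $\LSM$ is the standard
search tree for vertex cover \cite{df99}, applied to conflicts between rules.

Section \ref{fpi} states the facts from complexity theory that we use.
Sections \ref{large} and \ref{small} give the two algorithms. Section
\ref{main} proves the main theorem and is independent of Sections \ref{large}
and \ref{small}. We close with some remarks and open problems.

\section{Fixed-parameter intractability}\label{fpi}

We follow Downey and Fellows \cite{df99}. An instance of a
\emph{parameterized problem} is a pair $(x,k)$, where $k$ is a non-negative
integer. The problem is \emph{fixed-parameter tractable} (it is in FPT) if it
can be decided in time $f(k)|x|^{O(1)}$ for a computable function $f$. A
\emph{reduction} maps $(x,k)$, within a time bound of the same form, to an
instance $(x',k')$ of another problem with the same answer, where $k'$ is a
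computable function of $k$ alone. The classes
\[
\mathrm{FPT}\subseteq\mathrm{W[1]}\subseteq\mathrm{W[2]}\subseteq
\mathrm{W[3]}\subseteq\ldots
\]
are closed under reductions, and the inclusions are conjectured to be proper.

We need three standard problems. In each, the input is a finite set $C$ of
nonempty clauses and a parameter $k$.
\begin{description}
\item[$\WS(2)$] Does $C$ have a model with exactly $k$ atoms?
\item[$\WS^{\leq}(2)$] Does $C$ have a model with at most $k$ atoms?
\item[Hitting set] The problem $\WS^{\leq}(2)$ for \emph{positive} clauses,
that is, clauses without negated atoms.
\end{description}
All three are W[2]-complete \cite{df99}; for the hitting set problem see also
\cite{fg06}. The proof of the main theorem uses only that $\WS^{\leq}(2)$ is
in W[2] and that the hitting set problem is W[2]-hard.

\section{Large stable models}\label{large}

A rule $r$ is \emph{generating} for $M$ if $b^+(r)\subseteq M$ and $M$ does
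not block $r$. A \emph{conflict} is a pair of rules $(r,s)$, possibly equal,
with $h(s)\in b^-(r)$.

\begin{lemma}\label{conflict}
Let $M$ be a stable model of $P$ and let $G$ be the set of rules of $P$ that
are generating for $M$. Then $|G|\geq|M|$ and $G$ contains no conflict. If
$G\subseteq Q\subseteq P$ and $Q$ contains no conflict, then
$M=\LM(\horn(Q))$.
\end{lemma}
\begin{proof}
The set $M$ is a model of $P$, and the rules of a derivation of $M$ lie in
$G$. Hence $h(G)=M$ and $M\subseteq\LM(\horn(G))$. The equality gives the
first two claims. Since $M\subseteq h(Q)$ and $Q$ has no conflict, $M$ blocks
no rule of $Q$. Thus $\horn(G)\subseteq\horn(Q)\subseteq P^M$, and so
$M\subseteq\LM(\horn(Q))\subseteq\LM(P^M)=M$.
\end{proof}

Consider the following procedure $\mathit{Search}(Q,j)$.
\begin{enumerate}
\item If $Q$ has no conflict, test whether $\LM(\horn(Q))$ is a stable model
of $P$ with at least $|P|-k$ atoms. If it is, report YES.
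\item If $Q$ has a conflict and $j>0$, choose one conflict $(r,s)$ and call
$\mathit{Search}(Q\setminus\{r\},j-1)$ and
$\mathit{Search}(Q\setminus\{s\},j-1)$.
\end{enumerate}
We run $\mathit{Search}(P,k)$ and answer NO if no call reports YES.

An answer YES is correct because it has been tested. Conversely, let $M$ be a
stable model with $|M|\geq|P|-k$, and let $G$ be as in Lemma \ref{conflict}.
The first call satisfies $G\subseteq Q$ and $|Q\setminus G|\leq j$. If a call
with this property meets a conflict, one of the two rules is outside $G$. So
$j>0$, and one of the next two calls has the property again. We thus reach a
set $Q\supseteq G$ without conflicts, and step 1 finds $M$.

There are fewer than $2^{k+1}$ calls. Each takes time $O(m)$, as conflicts are
found by marking the heads and scanning the negative bodies. We have proved
the following result.

\begin{theorem}
The problem $\LSM$ can be decided in time $O(2^km)$. In particular, it is
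fixed-parameter tractable.
\end{theorem}

\section{Computing stable models of size at most $k$}\label{small}

As in \cite{tru02}, we guess all atoms of the model except the one derived
last, and handle all candidates for the last atom together. Unlike there, we
guess the order of the atoms as well.

\begin{lemma}\label{last}
Let $a_1,\ldots,a_j$, $j\geq0$, be distinct atoms of $P$, and let $A$ be the
set they form. In time $O(m)$ one can find all $x\in\At(P)\setminus A$ such
that $A\cup\{x\}$ is a model of $P$ with the derivation $a_1,\ldots,a_j,x$.
\end{lemma}
\begin{proof}
Let $P_i$ consist of the rules $r$ not blocked by $A$ for which $h(r)=a_i$ and
$b^+(r)\subseteq\{a_1,\ldots,a_{i-1}\}$. We seek the atoms $x\notin A$ such
that:
\begin{enumerate}
\item for every $i\leq j$, some $r\in P_i$ has $x\notin b^-(r)$;
\item some rule $r$ has $h(r)=x$, $b^+(r)\subseteq A$ and
$b^-(r)\cap(A\cup\{x\})=\emptyset$;
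\item $A\cup\{x\}$ satisfies every rule of $P$.
\end{enumerate}
Once each $a_i$ is labeled with $i$, one scan of $P$ gives the sets $P_i$ and
the atoms satisfying condition 2. If some $P_i$ is empty, no atom qualifies.
Otherwise, condition 1 excludes precisely the members of the sets
$\bigcap_{r\in P_i}b^-(r)$. By counting occurrences, an intersection is
computed in time linear in the total size of the rules involved. The sets
$P_i$ are disjoint, so this takes time $O(m)$ in all.

We turn to condition 3. If $A$ violates $r$, then $A\cup\{x\}$ satisfies $r$
exactly when $x\in\{h(r)\}\cup b^-(r)$. Such rules, if there are any, call for
one more intersection. If $A$ satisfies $r$, then $A\cup\{x\}$ can violate $r$
only when $b^+(r)\setminus A=\{x\}$. Such a rule excludes at most one atom,
which is found and tested by scanning the rule.
\end{proof}

To decide $\SSM$, we test whether the empty set is stable and apply Lemma
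\ref{last} to every sequence of at most $k-1$ distinct atoms. By Lemma
\ref{basic}, this finds exactly the stable models of size at most $k$. There
are at most $2n^{k-1}$ sequences, so we get the next theorem.

\begin{theorem}
For $k\geq1$, the problem $\SSM$ can be decided in time $O(mn^{k-1})$, where
the implied constant is independent of $k$.
\end{theorem}

\section{Complexity of the problem $\SSM$}\label{main}

We first reduce $\SSM$ to $\WS^{\leq}(2)$. Given $P$ and $k$, take a new atom
$u(r,i)$ for every rule $r\in P$ and every $i$, $1\leq i\leq k$. It is read as
``rule $r$ is selected at step $i$''. For $a\in\At(P)$ and $1\leq i\leq k+1$,
we use the abbreviation
\[
D(a,i)=\bigvee\{u(s,j)\colon s\in P,\ h(s)=a,\ 1\leq j<i\},
\]
the empty disjunction being false. It says that a rule with head $a$ is
selected before step $i$. The theory $T(P,k)$ consists of the following
clauses, where $r\in P$ and $1\leq i\leq k$:
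\begin{align*}
&cl(r), && \tag{T1}\\
&\neg a\vee D(a,k+1) &&\text{for } a\in\At(P), \tag{T2}\\
&\neg u(r,i)\vee D(b,i) &&\text{for } b\in b^+(r), \tag{T3}\\
&\neg u(r,i)\vee\neg c &&\text{for } c\in b^-(r). \tag{T4}
\end{align*}
It can be written down in time polynomial in $m$ and $k$.

\begin{theorem}\label{upper}
A program $P$ has a stable model with at most $k$ atoms if and only if
$T(P,k)$ has a model with at most $2k$ atoms.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Let $M$ be a stable model with $\ell\leq k$ atoms. By Lemma
\ref{basic}, it is a model of $P$ and has a derivation, say with rules
$r_1,\ldots,r_\ell$. Put
\[
U=M\cup\{u(r_1,1),\ldots,u(r_\ell,\ell)\}.
\]
Then $|U|=2\ell\leq2k$. The set $U$ satisfies (T1) because $M$ is a model of
$P$. It satisfies (T2), (T3) and (T4) by the first, second and third condition
in (\ref{der}), respectively.

$(\Leftarrow)$ Let $U$ be a model of $T(P,k)$ with $|U|\leq2k$, and put
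$M=U\cap\At(P)$. By (T1), $M$ is a model of $P$. We show by induction on $i$
that
\[
u(r,i)\in U\quad\text{implies}\quad h(r)\in\LM(P^M).
\]
Assume this for all smaller indices, and let $u(r,i)\in U$. By (T3) and the
induction hypothesis, $b^+(r)\subseteq\LM(P^M)$. By (T4), $\horn(r)\in P^M$.
Hence $h(r)\in\LM(P^M)$.

By (T2), for every $a\in M$ the set $U$ contains an atom $u(r,i)$ with
$h(r)=a$. Therefore $M\subseteq\LM(P^M)$, and $M$ is stable by Lemma
\ref{basic}. Moreover, different atoms $a$ give different atoms $u(r,i)$, as a
rule has only one head. Thus $2|M|\leq|U|\leq2k$.
\end{proof}

Next, we reduce the hitting set problem to $\SSM$. Let $C$ be a finite set of
nonempty positive clauses, each regarded as a set of atoms. For every $c\in C$
and every $a\in c$, the program $P^C$ has the rule
\[
a\leftarrow\n(x_1),\ldots,\n(x_t),\qquad\text{where }
\{x_1,\ldots,x_t\}=c\setminus\{a\}.
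\]
This program has size $\sum_{c\in C}|c|^2$ and can be built in polynomial
time.

\begin{theorem}\label{lower}
A finite set $C$ of nonempty positive clauses has a model with at most $k$
atoms if and only if $P^C$ has a stable model with at most $k$ atoms.
\end{theorem}
\begin{proof}
Each rule $r$ obtained from $c$ has $cl(r)=c$. So $C$ and $P^C$ have the same
models, which gives the ``if'' part. For the converse, let $M$ be a model of
$C$ of least cardinality, and let $a\in M$. Since $M\setminus\{a\}$ is not a
model, some $c\in C$ has $c\cap M=\{a\}$. The rule for $c$ and $a$ is not
blocked by $M$, so $a$ is a fact of the reduct $(P^C)^M$. Hence
$M\subseteq\LM((P^C)^M)$, and $M$ is stable by Lemma \ref{basic}.
\end{proof}

By Theorem \ref{upper}, the map $(P,k)\mapsto(T(P,k),2k)$ reduces $\SSM$ to a
problem in W[2]. By Theorem \ref{lower}, the map $(C,k)\mapsto(P^C,k)$ reduces
a W[2]-hard problem to $\SSM$. This proves the main theorem.

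\begin{theorem}\label{complete}
The problem $\SSM$ is {\rm W[2]}-complete. In particular, it is
{\rm W[2]}-hard and belongs to {\rm W[3]}. It remains {\rm W[2]}-hard for
programs whose rules have empty positive bodies.
\end{theorem}

\section{Open problems and conclusions}

The upper bound is short because $T(P,k)$ never requires an applicable rule to
be selected. A small stable model may have very many generating rules, so
atoms \emph{equivalent} to rule bodies would destroy the bound on the number
of true atoms. Atoms that only \emph{imply} the conditions on a body can be
left false for all but $k$ rules.

The same translation covers stable models with exactly $k$ atoms, a case also
treated in \cite{lt03}. Add the clauses $\neg u(r,i)\vee h(r)$, and the
clauses $\neg u(r,i)\vee\neg u(s,j)$ for $(r,i)\neq(s,j)$ with $h(r)=h(s)$.
The set $U$ built in the proof of Theorem \ref{upper} satisfies them. Together
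with (T2), they force every model $U$ to have exactly $2|U\cap\At(P)|$ atoms.
We obtain a reduction to $\WS(2)$ with parameter $2k$.

Starting from positive clauses is convenient for the lower bound, but it is
not essential. The reduction of \cite{tru02} from an arbitrary set $C$ of
clauses can also be checked briefly with Lemma \ref{basic}. Let $X$ consist of
the atoms of $C$ and one unused atom, and take new atoms $f$ and $x(i)$, for
$x\in X$ and $1\leq i\leq k$. Let $E$ consist of the $k$ clauses
$\bigvee_{x\in X}x(i)$. Extend $P^E$ by all rules $x\leftarrow x(i)$ and, for
each clause $a_1\vee\ldots\vee a_s\vee\neg b_1\vee\ldots\vee\neg b_t$ of $C$,
by
\[
f\leftarrow b_1,\ldots,b_t,\n(a_1),\ldots,\n(a_s),\n(f).
\]
A stable model $N$ omits $f$, since $f$ blocks every rule with head $f$. Hence
$N\cap X$ satisfies $C$. Also, $N$ contains at least $k$ atoms $x(i)$, so
$|N|\leq2k$ implies $|N\cap X|\leq k$. Conversely, pad a model of $C$ of size
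at most $k$ with copies of the unused atom to a list $x_1,\ldots,x_k$. The at
most $2k$ atoms $x_i(i)$ and $x_i$ form a model of the program, and listing
the atoms $x_i(i)$ first gives a derivation of it.

Two algorithmic questions were raised in \cite{tru02}. The first is whether
$\LSM$ can be solved in time $O(m+g(k))$ for some function $g$. We do not
address it here. The second is whether the exponent $k-1$ for $\SSM$ can be
lowered to $\alpha k$ with $\alpha<1$. Theorem \ref{lower} gives a conditional
negative answer. If $C$ consists of the closed neighborhoods of an $n$-vertex
graph, its models are the dominating sets, and $P^C$ has $n$ atoms and size at
most $n^3$. So a bound $O(mn^{\alpha k})$ for every fixed $k$ would allow us
to detect dominating sets of size $k$ in time $O(n^{k-1})$ for large $k$.
P\u{a}tra\c{s}cu and Williams \cite{pw10} showed that time
$O(n^{k-\varepsilon})$ for this task, for any $k\geq3$ and $\varepsilon>0$,
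would refute the Strong Exponential Time Hypothesis.

\end{document}
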